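\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ko}{\kappa^{(0)}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\rightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\title{A Projection Proof of Strong Consistency and the\\
Central Limit Theorem for the ENDOR Drift Model}
\author{Claude}
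\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ENDOR spectra are recorded over many hours, during which the signal drifts in
amplitude and phase. The homoscedastic drift model separates this drift from a
spectral parameter in complex projective space. For known noise covariance,
Wiechers et al.\ proved that the maximum likelihood estimator of this parameter is
strongly consistent and satisfies a central limit theorem, as does the resulting
spectrum. We give a short, self-contained proof. After whitening, the estimator
minimizes the trace of an orthogonal projection times the sample second moment
matrix. A single inequality then yields uniqueness of the population mean, strong
consistency and invertibility of the Hessian, and no limit theory for Fr\'echet
means is needed. The proof also removes the fourth moment assumption on the drift
and extends to dependent or deterministic drift.
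\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Electron-nuclear double resonance} (ENDOR) spectroscopy probes the magnetic
nuclei near an unpaired electron, and so gives access to distances within
biomolecules. The signal is weak and has to be accumulated over many
\emph{batches}. Since its phase changes from batch to batch, plain averaging
cancels part of it. The \emph{homoscedastic drift model} of \cite{PEH21} therefore
gives each batch its own complex factor $\phi_b$, which multiplies a vector
$\kappa$ common to all batches. Only the complex line $[\kappa]$ is identifiable,
and the spectrum $I$ is a function of this line.

The main theorem of \cite{WZB23} describes the maximum likelihood estimator of
$[\kappa]$ for known noise covariance as the number $B$ of batches grows. The
estimator is strongly consistent (Theorems 4.3 and 4.5 and Corollary 4.6 there), and
it satisfies a central limit theorem (CLT), which passes to the spectrum
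(Theorem 4.9 and Corollary 4.11). The proof first develops strong laws for
generalized Fr\'echet means. It verifies their continuity hypothesis through sixteen
auxiliary lemmas, identifies the population mean by four successive rotations and a
Schur complement, and finally applies a general CLT on manifolds.

The closest later work is \cite{PJPH26}, which solves the harder problem of unknown
noise covariance. It writes the model as a constrained real two-factor model and
treats an unweighted eigenvector estimator by a Davis--Kahan theorem. For the
weighted estimator, its main text again relies on a general theory of Fr\'echet
means, now with random cost functions. (Its appendix and supplement are not part of
this comparison.) The CLTs for $[\kappa]$ in both papers assume i.i.d.\ drift with
a finite fourth moment.

The present paper makes two contributions.

Firstly, Sections \ref{sec:model} and \ref{sec:main} prove the main theorem of
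\cite{WZB23} directly, with only a second moment for the drift. For anisotropic
noise the estimator is not given by an eigenvector, but its objective function is
still \emph{linear} in one random matrix $S_B$. Hence the strong law for $S_B$
controls the objective function and its derivatives at all parameters at once. What
remains is a lower bound for the population objective, and this follows by comparing
the Mahalanobis norm with the Euclidean norm. The only limit theorems used are the
strong law of large numbers, the multivariate CLT for i.i.d.\ vectors, Slutsky's
lemma and the delta method.

Secondly, Section \ref{sec:drift} shows that the same proof covers drift that is
not i.i.d.

The techniques are classical. The trace form of a profile likelihood is standard in
sensor array processing, for random as well as deterministic signals
\cite{SN90,VO91}. Playing quadratic growth against a perturbation of the second
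moment matrix is the variational form of the Davis--Kahan argument in \cite{VL13}.
Linearizing the score equation is the textbook route to a CLT
\cite[Chapter 5]{vdV98}. The point here is that these suffice for the drift model,
and every step is carried out below.

The Supplementary Information (SI) accounts for the tools of \cite{WZB23} that are
no longer needed. It gives short proofs of the modulus of continuity and of the
general Ziezold consistency theorem. It also shows that the general
Bhattacharya--Patrangenaru consistency theorem \cite[Theorem 3.9]{WZB23} fails as
stated for noncompact parameter spaces. This failure does not affect the drift model.

\subsection{Notation for Whitening and Complex Projective Space}

Let $N\ge 2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the
Frobenius norm of a matrix, and
$\vect(z)=(\RE z_1,\IM z_1,\dots,\RE z_N,\IM z_N)^T$ for $z\in\CC^N$, and likewise
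for scalars. Fix a symmetric positive definite $\Sigma\in\RR^{2\times2}$, and let
$P=\Sigma^{-1}$ have eigenvalues $\lambda_1\ge\lambda_2>0$. The \emph{whitening map}
\[
W:\CC^N\to\RR^{2N},\qquad Wz:=(\Id_N\otimes P^{1/2})\vect(z),
\]
is a real-linear bijection. The Mahalanobis norm $\|z\|_P:=\|Wz\|$ satisfies
\begin{equation}\label{eq:norms}
\lambda_2\|z\|^2\le\|z\|_P^2\le\lambda_1\|z\|^2 .
\end{equation}
The points of the compact space $\CC P^{N-1}$ are the lines $[\kappa]=\CC\kappa$
with $\kappa\ne0$. For unit vectors $\kappa,\kappa'$, their distance is given by
\[
d([\kappa],[\kappa'])^2:=\min_{t\in\RR}\|\kappa-e^{it}\kappa'\|^2
=2-2|\kappa^*\kappa'|.
\]

\section{The Homoscedastic Drift Model}\label{sec:model}

We use the centered model of \cite[Definition 4.1]{WZB23}, except that
$\lambda_1=\lambda_2$ is allowed.

\begin{definition}[Centered Drift Model]\label{def:model}
The batches $Y_1,Y_2,\dots$ are i.i.d.\ copies of
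\[
Y=\phi\,\ko+\epsilon\in\CC^N .
\]
Here $\ko$ is an unknown unit vector, the $\vect(\epsilon_\nu)$, $1\le\nu\le N$, are
i.i.d.\ $\mathcal N(0,\Sigma)$, and the complex random variable $\phi$ is independent
of $\epsilon$, with $0<c_\phi:=\EE|\phi|^2<\infty$. The loss and the sample and
population Fr\'echet functions are
\[
\rho(y,[\kappa]):=\min_{a\in\CC}\|y-a\kappa\|_P^2,\qquad
\F_B([\kappa]):=\frac1B\sum_{b=1}^B\rho(Y_b,[\kappa]),\qquad
\F([\kappa]):=\EE\rho(Y,[\kappa]).
\]
The sets of minimizers of $\F_B$ and $\F$ on $\CC P^{N-1}$ are denoted by $E_B$ and $E$.
\end{definition}

The elements of $E_B$ are the maximum likelihood estimators of $[\ko]$ when $\Sigma$
is known and $\phi_1,\dots,\phi_B$ are treated as parameters.

\subsection{Maximum Likelihood Estimation as a Projection}

For $\kappa\neq0$, the columns of $L_\kappa:=(W\kappa,\,W(i\kappa))\in\RR^{2N\times2}$
form a basis of the real plane $W(\CC\kappa)$. Hence
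\[
Q_\kappa:=\Id_{2N}-L_\kappa(L_\kappa^TL_\kappa)^{-1}L_\kappa^T
\]
is the orthogonal projection onto the orthogonal complement of this plane. It has
rank $2N-2$, is smooth in $\kappa$ and depends only on $[\kappa]$. The whitened
observation is
\[
Z:=WY=s+\xi,\qquad s:=W(\phi\ko),\qquad \xi:=W\epsilon\sim\mathcal N(0,\Id_{2N}),
\]
where $s$ and $\xi$ are independent. With $Z_b:=WY_b$, the strong law gives
\begin{equation}\label{eq:slln}
S_B:=\frac1B\sum_{b=1}^BZ_bZ_b^T\ \to\ S:=\EE[ZZ^T]\qquad\text{almost surely.}
\end{equation}
By definition, $\rho(Y,[\kappa])$ is the squared Euclidean distance from $Z$ to the
plane $W(\CC\kappa)$. Therefore
\begin{equation}\label{eq:trace}
\rho(Y,[\kappa])=\|Q_\kappa Z\|^2=Z^TQ_\kappa Z,\qquad
\F_B([\kappa])=\Tr(Q_\kappa S_B),\qquad
\F([\kappa])=\Tr(Q_\kappa S).
\end{equation}

\begin{rem}
In \cite{WZB23} the loss is written as $\|y-\hat\phi\kappa\|_P^2$ with
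$\vect(\hat\phi)=(\kappa\diamond_P\kappa)^{-1}(\kappa\bullet_Py)$. In our notation
$\kappa\diamond_P\kappa=L_\kappa^TL_\kappa$ and $\kappa\bullet_Py=L_\kappa^TWy$. So
$\hat\phi$ is the least squares value of $a$, and the two losses coincide.
\end{rem}

\section{Strong consistency and CLTs for the drift model}\label{sec:main}

Throughout this section we assume only Definition \ref{def:model}.

\subsection{Uniqueness and strong consistency}

\begin{lemma}[Quadratic Growth]\label{lem:growth}
For every unit vector $\kappa\in\CC^N$,
\[
\F([\kappa])-\F([\ko])\ \ge\ \lambda_2c_\phi\big(1-|\kappa^*\ko|^2\big)
\ \ge\ \frac{\lambda_2c_\phi}{2}\,d([\kappa],[\ko])^2 .
\]
In particular $E=\{[\ko]\}$, and the infimum of $\F$ outside any neighborhood of
$[\ko]$ exceeds $\F([\ko])$.
\end{lemma}

\begin{proof}
Since $\xi$ is independent of $s$, has mean zero and has covariance $\Id_{2N}$,
\[
\F([\kappa])=\EE\|Q_\kappa s\|^2+\Tr Q_\kappa=\EE\|Q_\kappa s\|^2+2N-2 .
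\]
The first term vanishes for $\kappa=\ko$. For general $\kappa$, \eqref{eq:norms} gives
\[
\|Q_\kappa s\|^2=\min_{a\in\CC}\|\phi\ko-a\kappa\|_P^2
\ \ge\ \lambda_2\min_{a\in\CC}\|\phi\ko-a\kappa\|^2
=\lambda_2|\phi|^2\big(1-|\kappa^*\ko|^2\big).
\]
Taking expectations proves the first inequality. The second is $1-t^2\ge1-t$ for
$t\in[0,1]$.
\end{proof}

Recall that $E_B$ is strongly consistent in the sense of Ziezold (ZC) if
$\bigcap_n\overline{\bigcup_{B\ge n}E_B}\subseteq E$ almost surely \cite{Zie77}. It
is so in the sense of Bhattacharya and Patrangenaru (BPC) if $E\ne\emptyset$ and
$\sup_{p\in E_B}d(p,E)\to0$ almost surely \cite{BP03}.

\begin{theorem}[Strong Consistency]\label{thm:cons}
The set $E_B$ is nonempty, and every $[\hat\kappa]\in E_B$ satisfies
\[
d([\hat\kappa],[\ko])^2\le\frac{4}{\lambda_2c_\phi}\,\|S_B-S\| .
\]
Consequently both BPC and ZC hold, with $E=\{[\ko]\}$.
\end{theorem}

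\begin{proof}
The continuous function $\F_B$ attains its minimum on $\CC P^{N-1}$. Orthogonal
projections $\Pi,\Pi'$ of rank two satisfy
$\|\Pi-\Pi'\|^2=4-2\|\Pi\Pi'\|^2\le4$, so $\|Q_{\hat\kappa}-Q_{\ko}\|\le2$. From
$\F_B([\hat\kappa])\le\F_B([\ko])$, \eqref{eq:trace} and the Cauchy--Schwarz
inequality we get
\[
\F([\hat\kappa])-\F([\ko])\le\Tr\big((Q_{\hat\kappa}-Q_{\ko})(S-S_B)\big)
\le2\|S_B-S\| .
\]
Lemma \ref{lem:growth} now gives the bound. By \eqref{eq:slln}, almost surely every
closed ball of positive radius around $[\ko]$ contains $E_B$ for all large $B$. This
implies BPC and ZC.
\end{proof}

\subsection{The CLT for the spectral parameter}

We use the chart $\beta$ of \cite[Definition 4.8]{WZB23}. Fix a unitary matrix $R$
with $R\ko=e_N$, and for $x\in\RR^{2N-2}$ put
\[
u(x):=R^*(x_1+ix_2,\dots,x_{2N-3}+ix_{2N-2},0)^T,\qquad
\beta^{-1}(x):=[\ko+u(x)].
\]
The domain of $\beta$ consists of the lines not orthogonal to $\ko$. Elsewhere set
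$\beta:=0$. Since $u(x)^*\ko=0$ and $\|u(x)\|=\|x\|$, a unit vector $\kappa$ with
$[\kappa]=\beta^{-1}(x)$ satisfies
\begin{equation}\label{eq:chart}
1-|\kappa^*\ko|^2=\frac{\|x\|^2}{1+\|x\|^2}.
\end{equation}
Let $V$ be the covariance matrix of the gradient, and $H$ the expectation of the
Hessian, of $x\mapsto\rho(Y,\beta^{-1}(x))$ at $x=0$.

\begin{theorem}[CLT]\label{thm:clt}
The matrices $V$ and $H$ exist, and $H$ is positive definite. Every measurable
selection $[\hat\kappa^{(B)}]\in E_B$ satisfies
\[
\sqrt B\,\beta([\hat\kappa^{(B)}])\toD\mathcal N\big(0,H^{-1}VH^{-1}\big).
\]
\end{theorem}

\begin{proof}
Put $Q(x):=Q_{\ko+u(x)}$. By \eqref{eq:trace}, the loss and the Fr\'echet functions
in the chart are
\[
Z^TQ(x)Z,\qquad f_B(x):=\Tr(Q(x)S_B),\qquad f(x):=\Tr(Q(x)S).
\]
Derivatives in $x$ act only on the smooth deterministic factor $Q(x)$, so they
commute with expectation. In particular $H=\nabla^2f(0)$.

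1.) \emph{The Hessian.} By Lemma \ref{lem:growth} and \eqref{eq:chart},
$f(x)-f(0)\ge\lambda_2c_\phi\|x\|^2/(1+\|x\|^2)$. Hence $\nabla f(0)=0$, and all
eigenvalues of $H$ are at least $2\lambda_2c_\phi$.

2.) \emph{The gradient.} Let $D_j:=\partial_jQ(0)$. The nonnegative function
$x\mapsto s^TQ(x)s$ vanishes at $0$, so $s^TD_js=0$. The gradient of the loss at $0$
thus has the components
\[
Z^TD_jZ=2s^TD_j\xi+\xi^TD_j\xi .
\]
These are square integrable, because $\EE\|s\|^2<\infty$ and $\xi$ is Gaussian and
independent of $s$. So $V$ exists. The gradient has mean $\nabla f(0)=0$, and the
multivariate CLT gives
\begin{equation}\label{eq:score}
\sqrt B\,\nabla f_B(0)\toD\mathcal N(0,V).
\end{equation}

3.) \emph{Linearization.} Let $x_B:=\beta([\hat\kappa^{(B)}])$. By Theorem
\ref{thm:cons} and \eqref{eq:chart}, almost surely $[\hat\kappa^{(B)}]$ lies in the
domain of the chart for all large $B$, and $x_B\to0$. For these $B$ the point $x_B$
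minimizes $f_B$ on $\RR^{2N-2}$, so
\[
0=\nabla f_B(x_B)=\nabla f_B(0)+H_Bx_B,\qquad
(H_B)_{jk}:=\int_0^1\Tr\big((\partial_j\partial_kQ)(tx_B)\,S_B\big)\,dt .
\]
As $x_B\to0$ and $S_B\to S$, we have $H_B\to H$ almost surely. Thus
$\sqrt B\,x_B=-H_B^{-1}\sqrt B\,\nabla f_B(0)$ for all large $B$, almost surely.
The claim follows from \eqref{eq:score} and Slutsky's lemma.
\end{proof}

\subsection{The CLT for the spectrum}

The \emph{maximum method} of \cite[Section 4.3]{WZB23} assigns to a unit vector
$\kappa$ the spectrum
\begin{equation}\label{eq:spec}
I([\kappa]):=\pm\RE\big(e^{-\frac i2\Arg(\kappa^T\kappa)}\kappa\big)\in\RR^N,
\end{equation}
with the sign for which $|\max_\nu I_\nu|>|\min_\nu I_\nu|$. A change of the phase
of $\kappa$ alters the real part in \eqref{eq:spec} at most by a sign, so $I$ depends
only on $[\kappa]$. Let $M_1$ be the set of lines with $\kappa^T\kappa=0$, and $M_2$
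the set on which the two absolute values are equal. On $M_1\cup M_2$ one puts $I:=0$.

\begin{corollary}\label{cor:spec}
Let $[\ko]\notin M_1\cup M_2$. Every measurable selection
$[\hat\kappa^{(B)}]\in E_B$ satisfies
\[
\sqrt B\big(I([\hat\kappa^{(B)}])-I([\ko])\big)\toD
\mathcal N\big(0,JH^{-1}VH^{-1}J^T\big).
\]
Here, with $w:=(\ko)^T\ko$, the matrix $J\in\RR^{N\times(2N-2)}$ is given by
\[
Jx=\pm\RE\left(e^{-\frac i2\Arg w}
\Big(u(x)-i\ko\,\IM\frac{(\ko)^Tu(x)}{w}\Big)\right).
\]
\end{corollary}

\begin{proof}
Let $\kappa(x):=\ko+u(x)$. As $w\neq0$, the number $\kappa(x)^T\kappa(x)$ has a
smooth argument $\theta(x)$ near $0$ with $\theta(0)=\Arg w$. By \eqref{eq:spec},
\[
I(\beta^{-1}(x))=\pm(1+\|x\|^2)^{-1/2}\RE\big(e^{-i\theta(x)/2}\kappa(x)\big)
\]
near $0$. The sign is constant there, since the strict inequality that selects it at
$0$ persists by continuity. At $0$ the first factor has derivative zero, and $\theta$
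has derivative $x\mapsto2\IM\big((\ko)^Tu(x)/w\big)$. Hence $I\circ\beta^{-1}$ has
Jacobian $J$ at $0$. Apply the delta method to Theorem \ref{thm:clt}.
\end{proof}

Since $\RE(iz)=-\IM z$, this $J$ is the Jacobian in \cite[Corollary 4.11]{WZB23}.
The proof of the main theorem is complete.

\section{Dependent and deterministic drift}\label{sec:drift}

Thermal drift is slow, so consecutive $\phi_b$ are far from independent in practice.
Their independence entered Section \ref{sec:main} only through \eqref{eq:slln} and
\eqref{eq:score}, and both hold more generally.

\begin{theorem}\label{thm:drift}
Let $Y_b=\phi_b\ko+\epsilon_b$, where the $\epsilon_b$ are i.i.d.\ copies of
$\epsilon$ and the sequence $(\phi_b)$ is independent of the sequence
$(\epsilon_b)$. Suppose that
\[
\frac1B\sum_{b=1}^B\vect(\phi_b)\vect(\phi_b)^T\to\Phi\qquad\text{almost surely}
\]
for a deterministic matrix $\Phi\ne0$. Compute $c_\phi,S,\F,H,V$ from Definition
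\ref{def:model}, using any $\phi$ with $\EE[\vect(\phi)\vect(\phi)^T]=\Phi$. Then
Theorems \ref{thm:cons} and \ref{thm:clt} and Corollary \ref{cor:spec} remain valid.
\end{theorem}

\begin{proof}
Write $Z_b=s_b+\xi_b$ with $s_b=L_{\ko}\vect(\phi_b)$. Given $(\phi_b)$, the entries
of $\frac1B\sum_bs_b\xi_b^T$ are centered Gaussian with variance $O(1/B)$. By the
Gaussian tail bound and the Borel--Cantelli lemma they tend to zero almost surely.
Hence $S_B\to L_{\ko}\Phi L_{\ko}^T+\Id_{2N}=S$, which is \eqref{eq:slln}.

Let $\Pi:=\Id_{2N}-Q(0)$. Differentiating $Q=Q^2$ gives $D_j=D_jQ(0)+Q(0)D_j$, whence
$Q(0)D_jQ(0)=0=\Pi D_j\Pi$. Since $Q(0)s_b=0$, it follows that
\[
Z_b^TD_jZ_b=2(\Pi Z_b)^TD_jQ(0)\xi_b .
\]
The Gaussian sequence $(Q(0)\xi_b)$ is independent of the sequence $(\Pi Z_b)$. Given
the latter, $\sqrt B\,\nabla f_B(0)$ is therefore exactly $\mathcal N(0,V_B)$, where
\[
(V_B)_{jk}=4\Tr\big(\Pi D_jQ(0)D_k\Pi S_B\big).
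\]
The same computation for one observation from Definition \ref{def:model} gives
$V_{jk}=4\Tr(\Pi D_jQ(0)D_k\Pi S)$. So $V_B\to V$ almost surely. By dominated
convergence, the characteristic function $\EE\exp(-t^TV_Bt/2)$ of
$\sqrt B\,\nabla f_B(0)$ tends to $\exp(-t^TVt/2)$, which is \eqref{eq:score}.
\end{proof}

\section{Outlook}

The proof depends on whitening with the true covariance, because this makes the noise
contribute the same amount $2N-2$ to $\F$ at every $[\kappa]$. For unknown $\Sigma$,
joint maximum likelihood is inconsistent \cite[Section 5]{WZB23}, whereas the plug-in
estimator of \cite{PJPH26} is consistent. It would be useful to have Theorem
\ref{thm:drift} for that estimator. In the heteroscedastic model of
\cite[Section 6]{WZB23} the whitening map changes with the batch and depends on
unknown parameters, so the reduction to a single matrix $S_B$ is not available.

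\appendix
\section*{Supplementary Information}

Nothing below is used in the main text.

\section{The modulus of continuity}

Besides ZC, \cite[Theorem 4.3]{WZB23} records an explicit Lipschitz prefactor for the
loss. The next lemma recovers this assertion with a constant that does not depend
on $N$.

\begin{lemma}
For all $y\in\CC^N$ and $[\kappa],[\kappa']\in\CC P^{N-1}$,
\[
|\rho(y,[\kappa])-\rho(y,[\kappa'])|
\le2\lambda_1\sqrt{\lambda_1/\lambda_2}\;\|y\|^2\,d([\kappa],[\kappa']).
\]
\end{lemma}

\begin{proof}
Choose unit representatives with $\|\kappa-\kappa'\|=d([\kappa],[\kappa'])$, and let
$a$ attain the minimum in $\rho(y,[\kappa])$. As $W(a\kappa)$ is an orthogonal
projection of $Wy$, we have $\sqrt{\lambda_2}\,|a|\le\|a\kappa\|_P\le\|y\|_P$. Thus
\[
\sqrt{\rho(y,[\kappa'])}\le\|y-a\kappa'\|_P
\le\sqrt{\rho(y,[\kappa])}+\sqrt{\lambda_1/\lambda_2}\,\|y\|_P\|\kappa-\kappa'\| ,
\]
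and the same holds with $\kappa$ and $\kappa'$ exchanged. The sum of the two square
roots is at most $2\|y\|_P$. Multiply their difference by their sum and use
\eqref{eq:norms}.
\end{proof}

The prefactor in \cite{WZB23} exceeds
$\sqrt{\lambda_1}(\lambda_1+2)(\lambda_1/\lambda_2)\|y\|^2$. This is larger than
ours, since $\lambda_1+2>2\sqrt{\lambda_1}$ and $\lambda_1\ge\lambda_2$.

\section{Strong consistency for generalized Fr\'echet means}

Let $X_1,X_2,\dots$ be i.i.d.\ copies of $X$, and let $(\mathfrak P,d)$ be a separable
metric space. Let $\rho(X,p)$ be a real integrable random variable for each
$p\in\mathfrak P$, and define $\F_n,\F,E_n,E$ as in Definition \ref{def:model}. The
following result contains \cite[Theorem 3.7]{WZB23}. Its proof follows the scheme of
\cite{Zie77}; see \cite{PJ23} for a closely related result on Polish spaces.

\begin{theorem}\label{thm:general}
Suppose that
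\[
|\rho(q,p)-\rho(q,p')|\le\dot\rho(q,p)\,h(d(p,p'))\qquad
\text{whenever }d(p,p')<\delta .
\]
Here $\delta>0$, the function $h\ge0$ is continuous with $h(0)=0$, and
$\dot\rho\ge0$ satisfies $\dot\F(p):=\EE\dot\rho(X,p)<\infty$ for all $p$. Then ZC
holds. If $\mathfrak P$ is compact, then BPC holds as well.
\end{theorem}

\begin{proof}
Taking expectations in the hypothesis shows that $\F$ is continuous. Let
$m\in\mathbb N$. Each $c\in\mathfrak P$ is the center of an open ball $U$, of radius
less than $\delta$, on which $(\dot\F(c)+1)\,h(d(c,\cdot))\le1/m$. Countably many of
these balls cover $\mathfrak P$, since a separable metric space is Lindel\"of. Let
$\dot\F_n$ be the sample version of $\dot\F$. Outside one null set, $\F_n(c)\to\F(c)$
and $\dot\F_n(c)\to\dot\F(c)$ at the chosen centers for all $m$. On a chosen ball,
\[
\sup_U|\F_n-\F|\le|\F_n(c)-\F(c)|+\frac{\dot\F_n(c)+\dot\F(c)}{m(\dot\F(c)+1)},
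\]
and the limit of the right side is at most $2/m$. As $m$ is arbitrary,
$\F_{n_j}(p_j)\to\F(p)$ whenever $n_j\to\infty$ and $p_j\to p$.

Any $p\in\bigcap_n\overline{\bigcup_{k\ge n}E_k}$ is a limit of points
$p_j\in E_{n_j}$ with $n_j\to\infty$. For every $p'\in\mathfrak P$ we then have
$\F(p)=\lim\F_{n_j}(p_j)\le\lim\F_{n_j}(p')=\F(p')$, so $p\in E$. This is ZC. If
$\mathfrak P$ is compact, then $E\neq\emptyset$. A sequence $p_j\in E_{n_j}$ staying
away from $E$ would have a cluster point outside $E$, which ZC excludes. This is BPC.
\end{proof}

In \cite[Assumption 3.8 and Theorem 3.9]{WZB23}, compactness is replaced by the
following condition: $E\ne\emptyset$, and for each random sequence $(p_n)$ without
accumulation points there is $C>\inf\F$ with $\liminf_n\rho(X,p_n)\ge C$ almost
surely. This condition does not suffice for BPC.

\begin{example}
Let $\mathfrak P=\{0,1,2,\dots\}$ with its usual metric. For $k\ge1$, let $X$ take
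each of the values $k$ and $-k$ with probability $2^{-k-1}$, and put
\[
\rho(q,0):=0,\qquad
\rho(q,k):=1+4^k\big(\mathbf 1_{\{q=k\}}-\mathbf 1_{\{q=-k\}}\big).
\]
Then $\F(0)=0$ and $\F(k)=1$ for $k\geq1$, so $E=\{0\}$. The hypothesis of Theorem
\ref{thm:general} holds with $\delta=1/2$ and $\dot\rho=0$. A sequence without
accumulation points tends to infinity, so $\rho(X,p_n)=1$ eventually, and the
condition above holds with $C=1$.

Now let $n=2^k$. With probability $\frac12(1-\frac1n)^{n-1}\ge\frac1{2e}$, exactly
one of $X_1,\dots,X_n$ equals $-k$ and none equals $k$. On this event
$\F_n(k)=1-2^k<0=\F_n(0)$, so $0\notin E_n$. Also $E_n\neq\emptyset$, because $\F_n$
takes only finitely many values. Hence $\sup_{p\in E_n}d(p,E)$ does not tend to zero,
even in probability.
\end{example}

\end{document}
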